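\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{A single perturbation relabels linearly many inputs of a random neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fort observed that one small perturbation, added to hundreds of different images, can send each of them to its own prescribed class. The number of inputs that such a ``multi-attack'' can control has so far only been estimated from experiments. We determine it, including the leading constant, for random networks of any fixed depth and polynomially large width, with ReLU or smooth activation. For $d$ input coordinates, $m$ classes and a small $\ell_\infty$ budget $\epsilon$, there is a sharp threshold of order $\epsilon^2 d/\log m$. An attack of asymptotically minimal norm can be found from polynomially many queries. The proof extends the mesoscopic linearity of Bubeck, Cherapanamjeri, Gidel and Tachet des Combes from one input to order $d$ inputs at once.
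\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R^m$, with $m\ge2$, be the random classifier with $L$ hidden layers given by
\begin{equation}\label{eq:net}
h_0(x)=x,\qquad h_\ell(x)=\psi(W_\ell h_{\ell-1}(x)),\qquad f(x)=W_{L+1}h_L(x).
\end{equation}
The matrices $W_\ell\in\R^{k_\ell\times k_{\ell-1}}$ have independent $\cN(0,1/k_{\ell-1})$ entries, where $k_0=d$ and $k_{L+1}=m$. The activation $\psi$ is Lipschitz, non-decreasing and not affine. It may have finitely many kinks, and $\psi'$ is Lipschitz on each of the intervals they delimit. Examples are the ReLU, the leaky ReLU and $\tanh$. Throughout, the hidden widths satisfy
\begin{equation}\label{eq:width}
\min_{1\le \ell\le L}k_\ell\ \ge\ d^6\log^3\bar k,\qquad\text{where }\bar k=\max_{1\le\ell\le L}k_\ell .
\end{equation}

Take inputs $x_1,\dots,x_n$ of norm $\sqrt d$ and targets $y\in[m]^n$. A vector $\delta\in\R^d$ is a \emph{multi-attack} for $y$ if, for every $i$, the unique largest coordinate of $f(x_i+\delta)$ has index $y_i$. We ask how large $n$ can be when the size of $\delta$ is limited. Size is measured by $|\delta|_r=d^{1/2-1/r}\|\delta\|_r$ for a fixed $r\in[2,\infty]$. Thus $|\delta|_2$ is the Euclidean norm $\|\delta\|$, and a budget of $\epsilon$ per coordinate reads $|\delta|_\infty\le\epsilon\sqrt d$. We write $R_r(y)$ for the infimum of $|\delta|_r$ over all multi-attacks for $y$. With $1/r+1/r'=1$ and $X\sim\cN(0,1)$, put $\mu_r=(\E|X|^{r'})^{1/r'}$, which lies between $\mu_\infty=\sqrt{2/\pi}$ and $\mu_2=1$.

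The answer involves the covariance function $\xi=\xi_L$ of the architecture. It is defined by $\xi_0(t)=t$ and $\xi_\ell(t)=\E[\psi(X)\psi(X')]$, where $(X,X')$ is a centered Gaussian pair with variances $\xi_{\ell-1}(1)$ and covariance $\xi_{\ell-1}(t)$. Let $G_{ij}=x_i\cdot x_j/d$ and $\Theta_{ij}=\xi'(G_{ij})$. Let $F(\delta)\in\R^{n\times m}$ be the matrix with rows $f(x_i+\delta)$, and set
\[
\cK_y=\{Y\in\R^{n\times m}: Y_{iy_i}\ge Y_{ia}\text{ for all }i,a\},\qquad
R_\Theta(y)=\min_{Y\in\cK_y}\big\|\Theta^{-1/2}(Y-F(0))\big\|_F .
\]
The number $R_\Theta(y)$ comes from a quadratic program that sees the weights only through the clean outputs. Our first result is that it predicts the size of the best attack.

\begin{theorem}\label{thm:main}
Let $B\ge1$. There are $c,C>0$, depending only on $\psi,L,B$, with the following property. Fix inputs such that $B^{-1}I\preceq G\preceq B(I+\one\one^\top)$, and suppose that $N:=n\log m+m$ is at most $cd$. With probability at least $1-Ce^{-N}$, every $y\in[m]^n$ satisfies $R_\Theta(y)\le C\sqrt N$ and
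\[
\Big|R_r(y)-\frac{R_\Theta(y)}{\mu_r}\Big|\le C\Big(\frac Nd\Big)^{1/16}\sqrt N .
\]
With the same probability, a multi-attack whose norm obeys this bound is found using $\mathrm{poly}(d)$ evaluations of $f$ and $O(\log N)$ convex programs.
\end{theorem}

In particular, when the number of classes is fixed, changing each coordinate by at most a small constant $\epsilon$ is enough to impose \emph{every} labeling on $\Omega(\epsilon^2d)$ inputs. For random data the quadratic program can be solved asymptotically. Define
\[
\chi=\frac{\xi'(1)-\xi'(0)}{\xi(1)-\xi(0)},\qquad
\sigma_m=\E_{g\sim\cN(0,I_m)}\,\mathrm{dist}^2\big(g,\{z: z_1\ge z_a\text{ for all }a\}\big).
\]

\begin{theorem}\label{thm:cap}
Let the $x_i$ be uniform on the sphere of radius $\sqrt d$ and the $y_i$ uniform on $[m]$, all independent of each other and of $f$. Let $d\to\infty$ with $m\log m=o(n)$ and $n\log m=o(d)$. Then
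\[
\frac{\mu_r^2\,\chi}{n\,\sigma_m}\,R_r(y)^2\longrightarrow1\quad\text{in probability.}
\]
Furthermore $\sigma_2=1/2$, and $\sigma_m=(2+o(1))\log m$ as $m\to\infty$.
\end{theorem}

So a budget $R=o(\sqrt d)$ has the sharp capacity
\[
n^*=\frac{\mu_r^2\,\chi\,R^2}{\sigma_m}.
\]
Indeed, if $m\log m=o(n^*)$ and $\theta>0$ is fixed, then with probability tending to one an attack within budget exists when $n\le(1-\theta)n^*$, and none exists when $n\ge(1+\theta)n^*$. With many classes and a budget of $\epsilon$ per coordinate, $n^*\sim\chi\epsilon^2d/(\pi\log m)$. A ReLU network with one hidden layer has $\chi=\pi/(2\pi-2)$, so for two classes and the Euclidean norm its capacity is $\pi R^2/(\pi-1)$.

\subsection{Related works}
Multi-attacks were introduced by Fort \cite{Fort}, who asked how many images can be attacked at once and found that this number grows with the resolution. His explanation is a heuristic count of the class regions around an image, with the number of regions fitted to the experiments. A similar capacity has been measured for multimodal language models \cite{Router}. We know of no earlier theorem that determines the capacity, or its order of magnitude, for a given budget.

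For a single input, random networks are well understood. Daniely and Schacham \cite{DS} found adversarial perturbations of essentially constant norm in ReLU networks with shrinking layers. Bubeck, Cherapanamjeri, Gidel and Tachet des Combes \cite{BCGT} treated wide two-layer networks by showing that they are almost linear at the \emph{mesoscopic scale} $\|\delta\|\ll\sqrt d$. That idea is the basis of this paper. Deep networks were treated in \cite{BBC,MW}, and lower bounds on the perturbation at infinite width appear in \cite{DKL}.

Two other attacks share one perturbation among many inputs. A universal perturbation \cite{UAP} has to cause errors, but the labels are not prescribed one by one. It is remarked in \cite{BCGT} that random ReLU networks have a universal direction, and that direction will matter here. Adversarial reprogramming \cite{EGS} makes a frozen network solve a new task by acting on its input. Englert and Lazi\'c \cite{EL} proved that this works for a Bernoulli data model and random two-layer networks of width at most $d$. In that language, our results give the memorization capacity of a small additive input prompt.

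The range $n\log m\le cd$ cannot be enlarged by much, even with no budget at all. This follows for the ReLU from the usual counting argument \cite{BHLM}. Once the activation patterns of the earlier layers are fixed for all $n$ inputs, the preactivations of the next layer are affine in $\delta$, and $M$ affine functions on $\R^d$ have at most $(M+1)^d$ positivity patterns. For $m\le\bar k$, at most $(n\bar k^2+1)^{d(L+1)}$ target vectors are therefore attainable. Attaining half of them forces $n\log m=O(d\log(n\bar k))$.

Our theorems do not give the sharp constant for budgets comparable to $\sqrt d$, and they do not cover trained weights. The width condition \eqref{eq:width} is also much stronger than what is needed for one input in \cite{BCGT,MW}. It is used only in Lemma \ref{lem:finite}, and we have not optimized it.

\subsection{The landscape seen from many inputs}\label{sec:landscape}
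We begin informally, with $m$ fixed and $\psi$ smooth. At one input, the value and the gradient have size of order $1$, while the Hessian has norm about $1/\sqrt d$ \cite{BCGT}. Moving $n$ outputs by a constant should then require $\|\delta\|\approx\sqrt n$, which is mesoscopic whenever $n\ll d$. However, the linearization error of each output can be as large as $\|\delta\|^2/\sqrt d\approx n/\sqrt d$. Arguing input by input thus stops at $n\approx\sqrt d$.

What saves us is that the large part of this error is \emph{the same for all inputs}. A common shift of the outputs can be undone along the universal direction, at a price that does not grow with $n$. So $F$ should be almost linear in a norm that charges a common shift only once.

It is convenient to say this on the dual side. For $U\in\R^{n\times m}$ with rows $U_i$, let
\[
\|U\|_*^2=\|U\|_F^2+\Big\|\sum_iU_i\Big\|^2,\qquad \|U\|_\Theta=\|\Theta^{1/2}U\|_F .
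\]
From now on $c,C$ denote positive constants that depend only on $\psi,L,B$ and may change from line to line.

By Hermite expansion, $\xi$ is a composition of power series with non-negative coefficients \cite{DFS}. Each has a positive linear coefficient, since $\psi$ is non-decreasing and non-constant. Each also has a positive coefficient of higher degree, since $\psi$ is not affine. Hence $\xi'(1)>\xi'(0)>0$; we will see in Lemma \ref{lem:joint} that $\xi'(1)$ is finite. As $G$ has unit diagonal, the Schur product theorem shows that its entrywise powers of degree at least one have their spectra between the extreme eigenvalues of $G$. Therefore
\begin{equation}\label{eq:theta}
\Theta\succeq\xi'(0)\one\one^\top+B^{-1}(\xi'(1)-\xi'(0))I,\qquad\text{and so}\qquad\|U\|_*\le C\|U\|_\Theta .
\end{equation}

The dual cone $\cK_y^*$ consists of the matrices with rows $U_i=\sum_a\lambda_{ia}(e_{y_i}-e_a)$, where $\lambda_{ia}\ge0$. Such a row has $\|U_i\|_1=2U_{iy_i}$, so all these cones lie in the single set
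\[
\cU=\{U:\|U_i\|_1\le2\|U_i\|\text{ for all }i\}.
\]
Let $P$ be a linear map into $\R^{n\times m}$, and let $|\cdot|$ be a norm on its domain, with dual norm $|\cdot|'$. Separating a compact convex set from a closed convex cone gives, for any $Y$ and any $\rho\ge0$,
\begin{equation}\label{eq:dual}
\exists\,\delta:\ |\delta|\le\rho,\ Y+P\delta\in\cK_y
\quad\Longleftrightarrow\quad
\forall\,U\in\cK_y^*:\ -\ip UY\le\rho\,|P^\top U|' .
\end{equation}
For example, $R_\Theta(y)$ is the least $\rho\ge0$ such that $-\ip U{F(0)}\le\rho\|U\|_\Theta$ on $\cK_y^*$. The dual norm of $|\cdot|_r$ is $|\cdot|_{r'}=d^{1/2-1/r'}\|\cdot\|_{r'}$, and $|\cdot|_{r'}\le\|\cdot\|\le|\cdot|_r$.

We will prove three estimates, with a constant $C_0\ge1$, a small number $\tau$, and a linear map $J:\R^d\to\R^{n\times m}$. For all $U\in\cU$ and all $\|\delta\|,\|\delta'\|\le2C_0\sqrt N$,
\begin{align}
|\ip U{F(0)}|&\le C_0\sqrt N\,\|U\|_\Theta,\label{eq:value}\\
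\big|\,|J^\top U|_{r'}-\mu_r\|U\|_\Theta\big|&\le\tau\|U\|_\Theta,\label{eq:grad}\\
|\ip U{F(\delta')-F(\delta)-J(\delta'-\delta)}|&\le\tau\|U\|_\Theta\max(\|\delta'-\delta\|,1).\label{eq:linear}
\end{align}
They lead to an attack by repeated linearization, in the spirit of DeepFool \cite{DeepFool}. Let $E_y$ have rows $e_{y_i}$, and let $\gamma=2\tau\sqrt{\xi'(1)}$. Starting from $\delta_0=0$, set
\begin{equation}\label{eq:iter}
\Delta_t\in\operatorname*{argmin}\big\{|\Delta|_r: F(\delta_t)+J\Delta-\gamma E_y\in\cK_y\big\},\qquad\delta_{t+1}=\delta_t+\Delta_t ,
\end{equation}
and return $\delta_{t+1}$ as soon as $|\Delta_t|_r\le1$.

\begin{lemma}\label{lem:det}
Suppose that \eqref{eq:value}--\eqref{eq:linear} hold and that $\tau$ is below a small enough constant. Then for every $y$ we have $R_\Theta(y)\le C_0\sqrt N$ and $R_r(y)\ge R_\Theta(y)/\mu_r-C\tau\sqrt N$. After $O(\log N)$ steps, \eqref{eq:iter} returns a multi-attack $\delta$ with $|\delta|_r\le R_\Theta(y)/\mu_r+C\tau\sqrt N$.
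\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:dual} and \eqref{eq:value}. For the second, let $\delta$ be a multi-attack. We may assume $|\delta|_r\le2C_0\sqrt N$, since otherwise $|\delta|_r\ge R_\Theta(y)/\mu_r$. For $U\in\cK_y^*$, \eqref{eq:grad} and \eqref{eq:linear} give
\[
0\le\ip U{F(\delta)}\le\ip U{F(0)}+\big((\mu_r+2\tau)|\delta|_r+\tau\big)\|U\|_\Theta .
\]
Hence $R_\Theta(y)\le(\mu_r+2\tau)|\delta|_r+\tau$, as required.

We turn to the iteration. By \eqref{eq:theta}, $\ip U{E_y}\le\sqrt n\|U\|_F\le C\sqrt N\|U\|_\Theta$. So \eqref{eq:dual} and \eqref{eq:grad} show that $\Delta_0$ exists and that
\[
|\Delta_0|_r\le\rho:=\frac{R_\Theta(y)+C\tau\sqrt N}{\mu_r-\tau}.
\]
Suppose that $|\Delta_s|_r\le(2\tau)^s\rho$ for all $s\le t$. Then $\delta_t$ and $\delta_{t+1}$ have norm at most
\[
\frac{\rho}{1-2\tau}\le \frac{R_\Theta(y)}{\mu_r}+C\tau\sqrt N\le2C_0\sqrt N .
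\]
Combining \eqref{eq:linear} with the constraint in \eqref{eq:iter}, we get for all $U\in\cK_y^*$
\begin{equation}\label{eq:resid}
-\ip U{F(\delta_{t+1})-\gamma E_y}\le\tau\max(|\Delta_t|_r,1)\,\|U\|_\Theta .
\end{equation}
If $|\Delta_t|_r>1$, then by \eqref{eq:dual} and \eqref{eq:grad} the next step exists, and $|\Delta_{t+1}|_r\le\tau|\Delta_t|_r/(\mu_r-\tau)\le2\tau|\Delta_t|_r$. So the iteration stops within $O(\log N)$ steps. At that time, apply \eqref{eq:resid} to the matrix whose only non-zero row is $U_i=e_{y_i}-e_a$, with $a\ne y_i$. This gives
\[
f_{y_i}(x_i+\delta_{t+1})-f_a(x_i+\delta_{t+1})\ge\gamma-\tau\sqrt{2\xi'(1)}>0.\qedhere
\]
\end{proof}

\subsection{Proof strategy}
Put $\eta=(N/d)^{1/16}$. We prove \eqref{eq:value}--\eqref{eq:linear} with $\tau=C\eta$ and
\begin{equation}\label{eq:J}
Jv=\frac d{\sqrt N}\,\E_\omega\big[(\omega\cdot v)\,F(\sqrt N\omega)\big],\qquad\omega\text{ uniform on the unit sphere.}
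\end{equation}
By the divergence theorem, $Jv$ is the average of $\partial_vF$ over the ball of radius $\sqrt N$. This identity is familiar from derivative-free optimization \cite{FKM}. It lets us work with values of $f$ only.

Given the hidden layers, $F$ is a Gaussian process, so everything depends on its variances. We first estimate these at infinite width. Terms involving a single input are rough because of the kinks, but there are only $n$ of them. Terms involving two distinct inputs are smooth, and they form a matrix that has bounded norm once the common mode is removed. This is where the barrier at $n\approx\sqrt d$ disappears. We then pass to finite width and take suprema by Gaussian comparison. The factor $\log m$ comes from the Gaussian width of $\cU$.

\subsection{Suprema of Gaussian processes}
We write $\sd$ for the standard deviation. The following statement combines the Sudakov--Fernique and Borell--TIS inequalities \cite[Chapter 2]{AT}.

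\begin{theorem}[Gaussian comparison]\label{thm:gauss}
Let $X,Y$ be centered, separable, almost surely bounded Gaussian processes on the same index set. Suppose that $\sd(X_s-X_t)\le\sd(Y_s-Y_t)$ and $\sd(X_t)\le\sigma$ for all $s,t$. Then $\E\sup X\le\E\sup Y$, and for every $u>0$ we have $\sup X\le\E\sup Y+\sigma\sqrt{2u}$ with probability at least $1-e^{-u}$.
\end{theorem}

We also use Bernstein's inequality, Gaussian concentration, and two entropy bounds \cite{Ver}. First, by Sudakov's minoration, a Euclidean set of Gaussian width $w$ has an $\epsilon$-net of size at most $\exp(Cw^2/\epsilon^2)$. Second, let $\mathcal B$ be the fractional Brownian field on $\R^{2d}$, the centered Gaussian process with $\mathcal B(0)=0$ and $\sd(\mathcal B(s)-\mathcal B(t))=\|s-t\|^{1/8}$. In this metric a ball of constant radius has covering numbers at most $(C/\epsilon^8)^{2d}$. So Dudley's bound gives $\E\sup\mathcal B\le C\sqrt d$ on such a ball.

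Let $T=\{U\in\cU:\|U\|_*\le1\}$, which is a symmetric set. Let $H(U)=\ip\Gamma U+\Gamma_0\cdot\sum_iU_i$, where $\Gamma\in\R^{n\times m}$ and $\Gamma_0\in\R^m$ are independent standard Gaussians. Then $\sd H(U)=\|U\|_*$.

\begin{lemma}\label{lem:width}
We have $\E\sup\{\ip\Gamma U:U\in\cU,\ \|U\|_F\le1\}\le C\sqrt N$ and $\E\sup_TH\le C\sqrt N$.
\end{lemma}

\begin{proof}
For $U\in\cU$ we have $\ip\Gamma U\le\sum_i\|\Gamma_i\|_\infty\|U_i\|_1\le2\|U\|_F(\sum_i\|\Gamma_i\|_\infty^2)^{1/2}$. Now use $\E\|\Gamma_i\|_\infty^2\le C\log m$ and $\E\|\Gamma_0\|\le\sqrt m$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
Let $Z_0(p)=g\cdot p$ with $g\sim\cN(0,I_d)$. Let $Z_\ell$ be the centered Gaussian process on $\R^d$ with covariance $K_\ell(p,q)=\E[\psi(Z_{\ell-1}(p))\psi(Z_{\ell-1}(q))]$. Write $Z=Z_L$ and $K=K_L$, so that $K(p,q)=\xi(p\cdot q)$ for unit vectors. By induction $\sd(Z_\ell(p)-Z_\ell(q))\le C\|p-q\|$. The variance $K_\ell(p,p)$ is a continuous positive function of $\|p\|>0$, so it lies in $[c,C]$ on the shell $S=\{1/2\le\|p\|\le3/2\}$.

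We start with mesoscopic linearity at one input, in mean square.

\begin{lemma}\label{lem:single}
The map $p\mapsto Z(p)\in L^2$ is continuously differentiable away from the origin. For $p,q\in S$ and a unit vector $v$, we have $\sd\partial_vZ(p)\le C$ and $\sd(\partial_vZ(p)-\partial_vZ(q))\le C\|p-q\|^{1/8}$.
\end{lemma}

\begin{proof}
The statement is clear for $Z_0$. Assume it for $Z_\ell$. The correspondence $\psi(Z_\ell(p))\mapsto Z_{\ell+1}(p)$ extends to a linear isometry, so it is enough to study $\psi(Z_\ell(p))$ in $L^2$.

Since $\psi$ is Lipschitz, $\psi(Z_\ell(p+tv))$ differs from $\psi(Z_\ell(p)+t\partial_vZ_\ell(p))$ by $o(t)$ in $L^2$. Almost surely $Z_\ell(p)$ is not a kink. By dominated convergence the directional derivative is therefore $\psi'(Z_\ell(p))\,\partial_vZ_\ell(p)$, which has norm at most $C$.

Let $t=\|p-q\|$. Except with probability $C\sqrt t$, the variable $Z_\ell(p)$ is at distance more than $\sqrt t$ from every kink and at most $\sqrt t$ from $Z_\ell(q)$. In that case $|\psi'(Z_\ell(p))-\psi'(Z_\ell(q))|\le C\sqrt t$. This difference is always bounded, so its $L^4$ norm is at most $Ct^{1/8}$. The Gaussian variable $\partial_vZ_\ell(p)$ has $L^4$ norm at most $C$. H\"older's inequality and the induction hypothesis now give the second bound. The same argument applies on any shell avoiding the origin, which gives continuity of the derivative.
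\end{proof}

To handle pairs of distinct inputs, call a matrix $M\in\R^{n\times n}$ \emph{$D$-tame} if
\[
M_{ij}=\theta+\alpha_i+\beta_j+g_{ij}\qquad\text{with}\quad|\theta|,\ \|\alpha\|,\ \|\beta\|,\ \|g\|_\op\le D .
\]
For such $M$ and $u\in\R^n$ we have $|u^\top Mu|\le D(|\sum_iu_i|+\|u\|)^2$ and $|M_{ii}|\le4D$. Viewing $u$ as a one-column matrix, we obtain
\begin{equation}\label{eq:tame}
\Big|\sum_{i\ne j}u_iu_jM_{ij}\Big|\le6D\|u\|_*^2 .
\end{equation}
Tameness is preserved by smooth entrywise maps. The proof is a Taylor expansion of the kind used by El Karoui \cite{EK} for kernel matrices.

\begin{lemma}\label{lem:tame}
Let $M^1,\dots,M^s$ be $D$-tame, and let $\Psi:\R^s\to\R$ be twice continuously differentiable. Then the matrix with entries $\Psi(M^1_{ij},\dots,M^s_{ij})$ is $D'$-tame, where $D'$ depends only on $D,s,\Psi$.
\end{lemma}

\begin{proof}
Collect the $s$ decompositions into vectors $\theta,\alpha_i,\beta_j,g_{ij}\in\R^s$. The entry in question is
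\[
\Psi(\theta)+[\Psi(\theta+\alpha_i)-\Psi(\theta)]+[\Psi(\theta+\beta_j)-\Psi(\theta)]+\nabla\Psi(\theta)\cdot g_{ij}+e_{ij},
\]
where $|e_{ij}|$ is at most a constant multiple of
\[
\|\alpha_i\|\|\beta_j\|+\|\alpha_i\|\|g_{ij}\|+\|\beta_j\|\|g_{ij}\|+\|g_{ij}\|^2 .
\]
The terms other than $e_{ij}$ have the required form. Every row sum and column sum of $(\|g_{ij}\|^2)$ is at most $sD^2$, so this matrix has operator norm at most $sD^2$. For the same reason, each of the other three matrices in the last display has Frobenius norm at most $sD^2$. Thus $\|e\|_\op$ is bounded.
\end{proof}

Let $F^\infty(\delta)\in\R^{n\times m}$ have as columns $m$ independent copies of the process $(Z((x_i+\delta)/\sqrt d))_{i\le n}$. Its derivatives are taken in $L^2$. Put $\epsilon_0=1/(2\sqrt B)$. The next lemma is the central estimate: in the norm $\|\cdot\|_*$, the $n$ inputs together obey the same bounds as one input.

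\begin{lemma}\label{lem:joint}
For every $U\in\R^{n\times m}$, every unit vector $v$, and $\|\delta\|,\|\delta'\|\le\epsilon_0\sqrt d$,
\begin{gather*}
\sd\ip U{F^\infty(\delta)}\le C\|U\|_*,\qquad
\sd\ip U{\partial_vF^\infty(\delta)}\le\frac{C\|U\|_*}{\sqrt d},\\
\sd\ip U{\partial_vF^\infty(\delta)-\partial_vF^\infty(\delta')}\le\frac{C\|U\|_*}{\sqrt d}\Big(\frac{\|\delta-\delta'\|}{\sqrt d}\Big)^{1/8}.
\end{gather*}
If $v$ is orthogonal to all the $x_i$, then $\sd\ip U{\partial_vF^\infty(0)}=\|U\|_\Theta/\sqrt d$. In particular $\|U\|_\Theta\le C\|U\|_*$.
\end{lemma}

\begin{proof}
Variances and squared norms add over columns, so we consider a single column $u$. Write $p_i=x_i/\sqrt d$, $s=\delta/\sqrt d$ and $t=\delta'/\sqrt d$. Each variance is a double sum over $i,j$, and Lemma \ref{lem:single} bounds the diagonal terms as required.

For the other terms, note that $K(p,q)=\kappa(\|p\|^2,\|q\|^2,p\cdot q)$ for a function $\kappa$ depending only on $\psi$ and $L$. This function is $C^\infty$ on positive definite Gram matrices. Indeed, consider the map from the covariance of a Gaussian pair $(X,X')$ to the second moment matrix of $(\psi(X),\psi(X'))$. It is smooth on positive definite matrices, as one sees by differentiating the density. It also preserves positive definiteness, because $(X,X')$ has full support and $\psi$ is not constant.

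Since $G\succeq B^{-1}I$, the Gram matrices of the pairs $(p_i+s,p_j+t)$ with $i\ne j$ and $\|s\|,\|t\|\le\epsilon_0$ lie in a compact set of positive definite matrices that depends only on $B$. Multiplying $\kappa$ by a cutoff, we get a smooth function on $\R^3$ that agrees with $\kappa$ near this set. Let $\tilde K$ be the corresponding function of $(p,q)$.

Let $\bar p$ be the mean of the $p_i$ and put $\tilde p_i=p_i-\bar p$. The upper bound on $G$ implies that $(\tilde p_i\cdot\tilde p_j)$ has operator norm at most $B$, and hence that $\sum_i(\tilde p_i\cdot z)^2\le B\|z\|^2$ for all $z$. Let $w$ be another unit vector. Expanding $p_i=\bar p+\tilde p_i$ shows that every inner product among $p_i+s$, $p_j+t$, $v$ and $w$ is $C$-tame as a function of $(i,j)$. For the squared norms, use $\|p_i+s\|^2=1+\|s\|^2+2p_i\cdot s$.

A derivative of $\tilde K$ of order at most four, in the directions $v,w$ and at the point $(p_i+s,p_j+t)$, is a fixed smooth function of these inner products. By Lemma \ref{lem:tame} it is $C$-tame. Applying \eqref{eq:tame} to $\tilde K$ and to $\partial_v^p\partial_v^q\tilde K$ proves the first two bounds; here superscripts indicate the variable being differentiated. For the third bound, let $w=(s-t)/\|s-t\|$ and $s_\lambda=t+\lambda(s-t)$. The off-diagonal terms add up to
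\[
\frac{\|s-t\|^2}{d}\int_0^1\!\!\int_0^1\sum_{i\ne j}u_iu_j\,\partial^p_w\partial^q_w\partial^p_v\partial^q_v\tilde K(p_i+s_\lambda,p_j+s_{\lambda'})\,d\lambda\,d\lambda'
\le\frac{C\|s-t\|^2\|u\|_*^2}{d},
\]
which is more than enough.

Finally, let $v$ be orthogonal to the inputs; such a vector exists because $n<d$. Symmetric differences along the circles $\lambda\mapsto p_i\cos\lambda+v\sin\lambda$ give, for all $i,j$,
\[
\E[\partial_vZ(p_i)\partial_vZ(p_j)]=\lim_{\lambda\to0}\frac{\xi(G_{ij}\cos^2\lambda+\sin^2\lambda)-\xi(G_{ij}\cos^2\lambda-\sin^2\lambda)}{2\lambda^2}=\xi'(G_{ij}).\qedhere
\]
\end{proof}

We now return to the finite network. Given $W_1,\dots,W_L$, the coordinates of $p\mapsto f(\sqrt d\,p)$ are independent centered Gaussian processes with covariance $\hat K_L$, where $\hat K_\ell(p,q)=h_\ell(\sqrt d\,p)\cdot h_\ell(\sqrt d\,q)/k_\ell$. Standard deviations involving $F$ or $J$ are always conditional on $W_1,\dots,W_L$. Write $\Lambda=\log\bar k$. The following is a uniform version of the kernel concentration in \cite{DFS}.

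\begin{lemma}\label{lem:finite}
With probability at least $1-Ce^{-d}$ over $W_1,\dots,W_L$, we have $|\hat K_L-K|\le Cd^{-5/2}/\Lambda$ on $S\times S$. On this event, for every $U$ and every signed measure $\nu$ on $\{\|\delta\|\le\epsilon_0\sqrt d\}$ with total variation $\|\nu\|\le6\sqrt{d/N}$,
\begin{equation}\label{eq:transfer}
\Big|\sd\Big\langle U,\int F\,d\nu\Big\rangle-\sd\Big\langle U,\int F^\infty d\nu\Big\rangle\Big|\le\frac{C\eta}{\sqrt{d\Lambda}}\|U\|_* .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(\Sigma)=\E[\psi(X)\psi(X')]$ for $(X,X')\sim\cN(0,\Sigma)$. For positive definite $\Sigma$, Gaussian integration by parts and a rescaling of $X$ give respectively
\[
\partial_{\Sigma_{12}}\Phi=\E[\psi'(X)\psi'(X')],\qquad
2\Sigma_{11}\partial_{\Sigma_{11}}\Phi+\Sigma_{12}\partial_{\Sigma_{12}}\Phi=\E[X\psi'(X)\psi(X')],
\]
and symmetrically for $\Sigma_{22}$. By continuity, $\Phi$ is therefore $C$-Lipschitz on the convex set of all covariance matrices with diagonal in $[c,C]$.

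Fix $p,q\in S$, let $k$ be the smallest hidden width, and let $1\le u\le ck$. Given the earlier layers, each of $\hat K_\ell(p,p)$, $\hat K_\ell(p,q)$ and $\hat K_\ell(q,q)$ is an average of $k_\ell$ independent subexponential variables whose mean is a value of $\Phi$. By Bernstein's inequality and induction on $\ell$, all of them are within $C\sqrt{u/k}$ of their limits with probability at least $1-Ce^{-u}$.

With probability at least $1-Ce^{-d}$, all weight matrices have operator norm at most $\bar k$. Then $\hat K_L$ is $\bar k^{C}$-Lipschitz on $S\times S$. Take a net of $S\times S$ whose mesh is a sufficiently large negative power of $\bar k$; it has $e^{Cd\Lambda}$ points. A union bound with $u=Cd\Lambda$ gives the uniform error $C\sqrt{d\Lambda/k}$. By \eqref{eq:width} this is at most $Cd^{-5/2}/\Lambda$.

Each column $u$ of $U$ satisfies $\|u\|_1^2\le n\|u\|^2$. So the two variances in \eqref{eq:transfer} differ by at most
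\[
\frac{Cd^{-5/2}}\Lambda\,n\|\nu\|^2\|U\|_F^2\le\frac{Cd^{-3/2}}\Lambda\|U\|_*^2\le\frac{C\eta^2}{d\Lambda}\|U\|_*^2 .\qedhere
\]
\end{proof}

In the next two proofs we condition on hidden layers that satisfy Lemma \ref{lem:finite}. For $\|v\|\le1$, the measure that defines $Jv$ in \eqref{eq:J} has total variation at most $\sqrt{d/N}$. The same integral of $F^\infty$ is the average of $\partial_vF^\infty$ over the ball of radius $\sqrt N$. Since $(\sqrt N/\sqrt d)^{1/8}=\eta$, Lemmas \ref{lem:joint} and \ref{lem:finite} give, for all $U$ and all unit $v$,
\begin{equation}\label{eq:Jsd}
\big|\sd\ip U{Jv}-\sd\ip U{\partial_vF^\infty(0)}\big|\le\frac{C\eta\|U\|_*}{\sqrt d},\qquad\sd\ip U{Jv}\le\frac{C\|U\|_*}{\sqrt d}.
\end{equation}

\begin{lemma}\label{lem:valuegrad}
With probability at least $1-Ce^{-N}$, all $U\in T$ satisfy
\[
|\ip U{F(0)}|\le C\sqrt N\qquad\text{and}\qquad\big|\,|J^\top U|_{r'}-\mu_r\|U\|_\Theta\big|\le C\eta .
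\]
\end{lemma}

\begin{proof}
Lemmas \ref{lem:joint} and \ref{lem:finite} give $\sd\ip U{F(0)}\le C\|U\|_*$ for all $U$. The first claim follows from Theorem \ref{thm:gauss}, with $Y=CH$, and Lemma \ref{lem:width}.

For the second claim, first fix $U\in T$. By Lemma \ref{lem:joint}, the quadratic form
\[
v\mapsto d\,\mathrm{Var}\ip U{\partial_vF^\infty(0)}-\|U\|_\Theta^2\|v\|^2
\]
has operator norm at most $C$ and vanishes on a subspace of codimension $n$. Its rank is thus at most $2n$, and the absolute values of its diagonal entries sum to at most $Cn$. Put $\rho_b=\sqrt d\,\sd\ip U{Je_b}$ for $b\in[d]$. Using \eqref{eq:Jsd}, we get
\[
\frac1d\sum_b(\rho_b-\|U\|_\Theta)^2\le C\eta^2+\frac{Cn}d\le C\eta^2 .
\]
Since $r'\le2$, it follows that
\[
\big(\E|J^\top U|_{r'}^{r'}\big)^{1/r'}=\mu_r\Big(\frac1d\sum_b\rho_b^{r'}\Big)^{1/r'}=\mu_r\|U\|_\Theta+O(\eta).
\]
By \eqref{eq:Jsd} the Gaussian vector $J^\top U$ has covariance at most $(C/d)I$, and $|\cdot|_{r'}$ is $1$-Lipschitz. Gaussian concentration therefore shows that, for a large constant $C_1$, the bound $|\,|J^\top U|_{r'}-\mu_r\|U\|_\Theta|\le C_1\eta$ fails with probability at most $2\exp(-cC_1^2\eta^2d)$.

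By Lemma \ref{lem:width} and Sudakov's minoration, $T$ has an $\eta$-net for $\|\cdot\|_*$ of size at most $\exp(CN/\eta^2)\le\exp(C\eta^2d)$. As $\eta^2d\ge N$, the bound holds on the whole net with probability at least $1-2e^{-N}$.

It remains to control the differences $V\in T-T$ with $\|V\|_*\le\eta$. They satisfy $\|V\|_\Theta\le C\eta$. By \eqref{eq:Jsd}, the process $\ip V{Jv}$, indexed by these $V$ and by unit vectors $v$, has standard deviation at most $C\eta/\sqrt d$. Its increments have standard deviation at most $C(\|V-V'\|_*+\eta\|v-v'\|)/\sqrt d$. Compare it with $C(H(V)+\eta\,g\cdot v)/\sqrt d$, where $g\sim\cN(0,I_d)$ is independent of $H$. Theorem \ref{thm:gauss} gives $\sup_V\|J^\top V\|\le C\sqrt{N/d}+C\eta\le C\eta$ with probability at least $1-e^{-d}$.
\end{proof}

By \eqref{eq:theta} and homogeneity, this proves \eqref{eq:value} and \eqref{eq:grad}, and it fixes the constant $C_0$. We take $c$ small enough that $10C_0\sqrt N\le\epsilon_0\sqrt d$.

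\begin{lemma}\label{lem:linear}
With probability at least $1-Ce^{-N}$, all $U\in T$ and all $\|\delta\|,\|\delta'\|\le2C_0\sqrt N$ satisfy
\[
|\ip U{F(\delta')-F(\delta)-J(\delta'-\delta)}|\le C\eta\max(\|\delta'-\delta\|,1).
\]
\end{lemma}

\begin{proof}
Fix a power of two $h\in[1,8C_0\sqrt N]$. For $\|\delta\|\le2C_0\sqrt N$ and $\|v\|\le1$, put
\[
s=(\delta/\sqrt N,v)\in\R^{2d},\qquad Q(s)=\frac{F(\delta+hv)-F(\delta)}h-Jv .
\]
The parameter $s$ lies in a ball of constant radius. Define $Q^\infty$ from $F^\infty$ in the same way. Then $Q^\infty(s)$ is the average of $\partial_vF^\infty(\delta+\lambda hv)-\partial_vF^\infty(z)$ over $\lambda\in[0,1]$ and $\|z\|\le\sqrt N$. Lemma \ref{lem:joint} gives
\[
\sd\ip U{Q^\infty(s)}\le\frac{C\eta}{\sqrt d}\|U\|_*,\qquad
\sd\ip U{Q^\infty(s)-Q^\infty(s')}\le\frac{C\eta}{\sqrt d}\|U\|_*\|s-s'\|^{1/8}.
\]
For the second bound, first change the direction of differentiation, on which the expression depends linearly. Then change the point $\delta+\lambda hv$, which moves by at most $C\sqrt N\|s-s'\|$.

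Since $h\ge1$, both $Q(s)$ and $Q(s)-Q(s')$ are integrals of the kind allowed in \eqref{eq:transfer}. So for $U,U'\in T$ we have $\sd\ip U{Q(s)}\le C\eta/\sqrt d$ and
\[
\sd\big(\ip U{Q(s)}-\ip{U'}{Q(s')}\big)\le\frac{C\eta}{\sqrt d}\Big(\|U-U'\|_*+\|s-s'\|^{1/8}+\frac{\one\{s\ne s'\}}{\sqrt\Lambda}\Big).
\]
Restrict $s$ to a net whose mesh is a sufficiently large negative power of $\bar k$; it has $e^{Cd\Lambda}$ points. Apply Theorem \ref{thm:gauss} with the comparison process
\[
\frac{C\eta}{\sqrt d}\Big(H(U)+\mathcal B(s)+\frac{g_s}{\sqrt\Lambda}\Big),
\]
where the $g_s$ are independent standard Gaussians and the three terms are independent. Each term in the parentheses has expected supremum at most $C\sqrt d$. Hence, with probability at least $1-e^{-d}$, we have $|\ip U{Q(s)}|\le C\eta$ for all $U\in T$ and all $s$ in the net.

With probability at least $1-Ce^{-d}$ all $L+1$ weight matrices have operator norm at most $\bar k$. Then $Q$ is $\bar k^C$-Lipschitz, and the bound extends to every $s$. Take a union bound over the $O(\log d)$ values of $h$. Given $\delta$ and $\delta'$, use the smallest $h\ge\max(\|\delta'-\delta\|,1)$ and $v=(\delta'-\delta)/h$.
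\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:valuegrad} and \ref{lem:linear}, together with \eqref{eq:theta}, give \eqref{eq:value}--\eqref{eq:linear} with $\tau=C\eta$. This number is as small as we wish once $c$ is small, so Lemma \ref{lem:det} gives the stated bounds.

To run \eqref{eq:iter} from evaluations of $f$, note that the random linear map
\[
v\mapsto\frac d{\sqrt N}(\omega\cdot v)\big(F(\sqrt N\omega)-F(0)\big)
\]
has mean $J$. Its entries are bounded by $\mathrm{poly}(d)$, by \eqref{eq:grad} and \eqref{eq:linear} applied to matrices $U$ with a single non-zero entry. By Hoeffding's inequality, an average of $\mathrm{poly}(d)$ samples is within $\eta$ of $J$ in operator norm with probability at least $1-e^{-d}$. Replacing $J$ by this average preserves \eqref{eq:grad} and \eqref{eq:linear}, up to a constant factor in $\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm:cap}}
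We first evaluate $\sigma_m$. In the terminology of \cite{ALMT}, it is the statistical dimension of the polar of the cone $\{z:z_1\ge z_a\text{ for all }a\}$.

\begin{lemma}\label{lem:sigma}
We have $\sigma_2=1/2$, and $\sigma_m=(2+o(1))\log m$ as $m\to\infty$. In particular $\sigma_m$ is of order $\log m$, uniformly in $m\ge2$.
\end{lemma}

\begin{proof}
For $m=2$ the distance to the cone is $(g_2-g_1)_+/\sqrt2$, whose second moment is $1/2$. In general the distance is at most $\max_ag_a-g_1$, so $0<\sqrt{\sigma_m}\le\sqrt{2\log m}+2$.

For the lower bound, fix $\theta\in(0,1)$ and let $t=\sqrt{2\theta\log m}$. With probability tending to one, $|g_1|\le(\log m)^{1/4}$ and at least $m^{(1-\theta)/2}$ coordinates of $g$ exceed $t$. Let $z$ be in the cone. If $z_1\ge t-1$, then $\|z-g\|\ge(1-o(1))t$. Otherwise all coordinates of $z$ are below $t-1$, and $\|z-g\|^2\ge m^{(1-\theta)/2}$. Hence $\sigma_m\ge(2\theta-o(1))\log m$.
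\end{proof}

Thus $n\sigma_m$ is of order $N$ under the assumptions of the theorem, and $N\to\infty$. In what follows, $o(\cdot)$ and $O(\cdot)$ are meant in probability. The next lemma shows that when the targets are uniformly random, a common shift of the outputs gains nothing at first order.

\begin{lemma}\label{lem:cert}
Let $\Gamma\in\R^{n\times m}$ be standard Gaussian and independent of $y$. Then all $U\in\cK_y^*$ satisfy
\[
-\ip U\Gamma\le(1+o(1))\sqrt{n\sigma_m}\,\|U\|_F .
\]
With probability tending to one, some non-zero $U\in\cK_y^*$ with $\sum_iU_i=0$ attains this bound up to a factor $1+o(1)$.
\end{lemma}

\begin{proof}
Let $\Gamma+U^0$ be the Euclidean projection of $\Gamma$ onto $\cK_y$. Then $U^0\in\cK_y^*$ and $-\ip{U^0}\Gamma=\|U^0\|_F^2$, while $-\ip U\Gamma\le\|U^0\|_F\|U\|_F$ for all $U\in\cK_y^*$. Given $y$, the norm $\|U^0\|_F$ is a $1$-Lipschitz function of $\Gamma$ with second moment $n\sigma_m$. So it equals $\sqrt{n\sigma_m}+O(1)$, which proves the upper bound.

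The rows of $U^0$ are i.i.d. Their law is invariant under permutations of the classes, and their coordinates sum to zero, so they are centered. Hence $z=\sum_iU_i^0$ satisfies $\E\|z\|^2=n\sigma_m$. We cancel $z$ without leaving the cone.

Assume $z\ne0$, since otherwise $U^0$ will do. Write $z=z^+-z^-$ for its positive and negative parts, which have equal $\ell_1$ norms, and let $w=z^+/\|z^+\|_1$. Let $n_a$ be the number of inputs with target $a$. Since $m\log m=o(n)$, a Chernoff bound gives $\min_an_a\to\infty$ in probability. Define
\[
V_i=\frac{z^-_{y_i}}{n_{y_i}}\,(e_{y_i}-w).
\]
As $w$ is a probability vector, $V\in\cK_y^*$. Moreover $\sum_iV_i=z^--z^+=-z$ and $\|V\|_F^2\le4\|z\|^2/\min_an_a=o(N)$. Lemma \ref{lem:width} then gives $|\ip V\Gamma|=o(N)$. The matrix $U=U^0+V$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
Since $n=o(d)$, we have $\|G-I\|_\op=o(1)$ \cite[Chapter 4]{Ver}. Theorem \ref{thm:main} with $B=2$ gives $R_r(y)=R_\Theta(y)/\mu_r+o(\sqrt N)$. Recall that
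\begin{equation}\label{eq:sup}
R_\Theta(y)=\sup_{U\in\cK_y^*\setminus\{0\}}\frac{(-\ip U{F(0)})_+}{\|U\|_\Theta}.
\end{equation}
Put $s_0^2=\xi(1)-\xi(0)$ and $s_1^2=\xi'(1)-\xi'(0)$. The Schur product argument that gave \eqref{eq:theta} now yields, in operator norm,
\[
(\xi(G_{ij}))_{i,j}=\xi(0)\one\one^\top+s_0^2I+o(1),\qquad\Theta=\xi'(0)\one\one^\top+s_1^2I+o(1).
\]
By Lemma \ref{lem:finite}, the first formula also holds for the conditional covariance of each column of $F(0)$. We may therefore represent $F(0)$ in law as
\[
F(0)=\sqrt{\xi(0)}\,\one\Gamma_0^\top+s_0A\Gamma ,
\]
where $A$ is symmetric with $\|A-I\|_\op=o(1)$, and $\Gamma_0,\Gamma$ are standard Gaussians independent of each other and of $(A,\Theta,y)$.

The first term contributes at most $C\|\Gamma_0\|\|U\|_*=o(\sqrt N)\|U\|_*$ to $\ip U{F(0)}$. By Theorem \ref{thm:gauss} and Lemma \ref{lem:width}, the supremum of $\ip{(A-I)U}\Gamma$ over $T$ has conditional expectation at most $C\|A-I\|_\op\sqrt N$. In view of \eqref{eq:theta}, replacing $F(0)$ by $s_0\Gamma$ in \eqref{eq:sup} thus changes the supremum by $o(\sqrt N)$.

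Finally, $\|U\|_\Theta\ge(s_1-o(1))\|U\|_F$ for all $U$, and $\|U\|_\Theta=(s_1+o(1))\|U\|_F$ when $\sum_iU_i=0$. The two parts of Lemma \ref{lem:cert} now give
\[
R_\Theta(y)=(1+o(1))\,\frac{s_0}{s_1}\sqrt{n\sigma_m}=(1+o(1))\sqrt{\frac{n\sigma_m}\chi}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AT} R.~Adler and J.~Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy and J.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 2014.
\bibitem{BBC} P.~Bartlett, S.~Bubeck and Y.~Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. \emph{NeurIPS}, 2021.
\bibitem{BHLM} P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
\bibitem{BCGT} S.~Bubeck, Y.~Cherapanamjeri, G.~Gidel and R.~Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863, 2021.
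\bibitem{DFS} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem{DS} A.~Daniely and H.~Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. \emph{NeurIPS}, 2020.
\bibitem{DKL} G.~De Palma, B.~Kiani and S.~Lloyd. Adversarial robustness guarantees for random deep neural networks. \emph{ICML}, 2021.
\bibitem{EK} N.~El Karoui. The spectrum of kernel random matrices. \emph{Annals of Statistics}, 2010.
\bibitem{EGS} G.~Elsayed, I.~Goodfellow and J.~Sohl-Dickstein. Adversarial reprogramming of neural networks. \emph{ICLR}, 2019.
\bibitem{EL} M.~Englert and R.~Lazi\'c. Adversarial reprogramming revisited. \emph{NeurIPS}, 2022.
\bibitem{FKM} A.~Flaxman, A.~Kalai and H.~B.~McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
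\bibitem{Fort} S.~Fort. Multi-attacks: many images $+$ the same adversarial attack $\to$ many target labels. arXiv:2308.03792, 2023.
\bibitem{MW} A.~Montanari and Y.~Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
\bibitem{UAP} S.-M.~Moosavi-Dezfooli, A.~Fawzi, O.~Fawzi and P.~Frossard. Universal adversarial perturbations. \emph{CVPR}, 2017.
\bibitem{DeepFool} S.-M.~Moosavi-Dezfooli, A.~Fawzi and P.~Frossard. DeepFool: a simple and accurate method to fool deep neural networks. \emph{CVPR}, 2016.
\bibitem{Router} Semantic router: on the feasibility of hijacking MLLMs via a single adversarial perturbation. arXiv:2511.20002, 2025.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
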